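\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\esum}{\sum\nolimits_{\mathcal{E}}}

\begin{document}
\title{A Short Proof of Consensus Under Relative-State-Dependent Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Li, Wu and Zhang on mean square (m.s.) and almost sure (a.s.) average-consensus. The setting is a connected undirected network with independent noises, whose intensities are linearly bounded by the relative states, and a gain matrix satisfying a small gain condition. One local martingale identity, read at two values of a parameter, gives both convergence rates and the steady-state error. No spectral reduction, moment estimate or stochastic stability theorem is needed. The resulting error bound does not depend on the topology, and it is an equality for homogeneous linear noises and a scalar gain. It implies the bound derived in the original proof. The original statement, in its arXiv version, carries an additional factor $1/2$. We show that this version is valid exactly on those graphs whose largest Laplacian eigenvalue is at least twice the algebraic connectivity.
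\end{abstract}

\begin{IEEEkeywords}
Multi-agent system; Average-consensus; Multiplicative noise; Local martingale; Steady-state error.
\end{IEEEkeywords}

\section{INTRODUCTION}

Noise acts on a distributed averaging protocol in two ways: it keeps the agents apart, and it moves their average. When the noise is additive, both effects are controlled by a decreasing gain (\cite{HM}, \cite{LZ}). When its intensity vanishes with the relative states, as in models of fading and logarithmic quantization, a constant gain can be enough. Ni and Li \cite{NL} showed this for scalar agents with intensities proportional to the distances between neighbors. Li, Wu and Zhang \cite{LWZ} treated vector states, matrix gains and nonlinear intensities on undirected graphs. Their main theorem \cite[Theorem III.1]{LWZ} asserts m.s. and a.s. average-consensus, with an explicit rate in each sense and a bound on the steady-state error.\footnote{Numbers and formulas quoted from \cite{NL} and \cite{LWZ} refer to the arXiv versions.} Later work added time-delays (\cite{ZLZ}) and signed matrix-weighted networks with compound noises (\cite{NW}).

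The usual analysis proves m.s. convergence first and treats sample paths by a further argument. In \cite{LWZ}, the error equation is written in an eigenbasis of the Laplacian, and a comparison theorem gives the m.s. rate. Integrating this rate controls the average. The a.s. rate comes from a theorem in \cite{Mao} that converts moment stability into a.s. stability by means of the Burkholder--Davis--Gundy inequality and the Borel--Cantelli lemma. In \cite{NL}, moment estimates lead to a differential inequality for the expected disagreement. A semimartingale convergence theorem and a subsequence argument then give a.s. convergence, without a rate. In \cite{ZLZ}, a change of variables and a Lyapunov functional are followed by a separate result that passes from exponential decay of the disagreement to convergence of the states.

In this note, we obtain all parts of the theorem from one identity. Let $V$ be the squared distance from agreement and let $-R$ be its drift. Then
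\[
e^{rt}V(t)+\int_0^te^{rs}\big(R(s)-rV(s)\big)ds
\]
is a local martingale, and it is nonnegative whenever $R\geq rV$. Taking $r$ equal to the claimed m.s. exponent gives both rates at once. Taking $r=0$ gives the convergence of the average and the steady-state error. Apart from basic It\^o calculus, the only probabilistic tool is a stopping argument, which we include.

The ingredients have precedents. Exponentially weighted Lyapunov supermartingales are classical (\cite{Ku}). For their scalar model, Ni and Li \cite[Theorem 4.1]{NL} already computed the drift in the original coordinates, found the gain interval of Corollary \ref{smallgain} below, and bounded the total dissipation by the initial disagreement. For discrete-time randomized averaging, Frasca and Hendrickx \cite{FH} bounded the deviation of the average by the decrease of the disagreement. Our contribution is to combine these ideas into a proof of the general theorem that avoids the auxiliary results listed above. The proof also gives a tail bound that is uniform in time, and a steady-state error bound that is attained on every connected graph. The latter shows that a factor $1/2$ in the statement of \cite{LWZ}, absent from the proof there, cannot be kept in general (Remark \ref{half}).

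Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I_n$ is the identity matrix of order $n$, and $\otimes$ is the Kronecker product. The extreme eigenvalues of a symmetric matrix $A$ are $\lambda_{\min}(A)$ and $\lambda_{\max}(A)$. We put $\log0=-\infty$.

\section{PROBLEM FORMULATION}

Let $\GG$ be a simple undirected graph on $\{1,\dots,N\}$, $N\geq2$. Write $N_i$ for the set of neighbors of $i$, and $\LL$ for the Laplacian, with eigenvalues $0=\lambda_1\leq\lambda_2\leq\dots\leq\lambda_N$. The symbol $\esum$ denotes summation over all \emph{ordered} pairs $(i,j)$ with $j\in N_i$.

Agent $i$ has state $x_i\in\RR^n$. It observes each relative state $z_{ji}=x_j-x_i$, $j\in N_i$, in white noise of intensity $f_{ji}(z_{ji})$. It feeds back the sum of these observations through a gain $K\in\RR^{n\times n}$. The closed loop is the It\^o equation
\begin{equation}\label{sde}
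dx_i=\sum_{j\in N_i}\big(Kz_{ji}\,dt+g_{ji}\,dw_{ji}\big),\quad g_{ji}=Kf_{ji}(z_{ji}),
\end{equation}
with a deterministic initial state. The hypotheses are those of \cite{LWZ}.

\begin{assumption}\label{A1}
The maps $f_{ji}:\RR^n\to\RR^n$ are Borel, and for some $\bar\sigma\geq0$ they all satisfy $\|f_{ji}(z)\|\leq\bar\sigma\|z\|$ on $\RR^n$.
\end{assumption}

\begin{assumption}\label{A2}
The $w_{ji}$, one for each ordered pair, are independent standard scalar Brownian motions with respect to a common filtration.
\end{assumption}

Our statements apply to every continuous adapted solution of (\ref{sde}) on $[0,\infty)$. There is exactly one such solution if, in addition, the $f_{ji}$ are locally Lipschitz.

Define the average and the disagreement by
\[
m=\frac1N\sum_{i=1}^Nx_i,\qquad \delta_i=x_i-m,\qquad \delta=[\delta_1^T,\dots,\delta_N^T]^T.
\]
The network reaches \emph{asymptotically unbiased m.s. (a.s.) average-consensus} if, from every initial state, all $x_i(t)$ converge in m.s. (a.s.) to one square-integrable random vector $x^*$ with $\E x^*=m(0)$. The steady-state error is $\E\|x^*-m(0)\|^2$.

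The analysis uses four scalar functions of the state:
\begin{gather*}
V=\|\delta\|^2,\qquad S=\esum\|z_{ji}\|^2,\qquad Q=\esum\|g_{ji}\|^2,\\
R=\esum z_{ji}^TKz_{ji}-\frac{N-1}{N}\,Q.
\end{gather*}

\section{MEAN SQUARE AND ALMOST SURE CONSENSUS}

Put
\[
\beta=\|K\|^2\bar\sigma^2,\quad
\gamma=\lambda_{\min}\Big(\frac{K+K^T}{2}\Big)-\frac{N-1}{N}\beta,\quad
\rho=\gamma\lambda_2 .
\]
The condition of \cite[Theorem III.1]{LWZ} is the positive definiteness of
\[
\Psi^f_{\LL}(K)=\mathrm{diag}(\lambda_2,\dots,\lambda_N)\otimes
\Big(\frac{K+K^T}{2}-\frac{N-1}{N}\beta I_n\Big).
\]
The eigenvalues of this matrix are the products of those of its two factors. The condition therefore says exactly that $\GG$ is connected and $\gamma>0$, and in that case $\lambda_{\min}(\Psi^f_{\LL}(K))=\rho$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\GG$ be connected, and let $\gamma>0$. Then the network (\ref{sde}) reaches asymptotically unbiased m.s. and a.s. average-consensus, and
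\begin{gather}
\E\|x^*-m(0)\|^2\leq\frac{\beta}{N^2\gamma}\|\delta(0)\|^2,\label{err}\\
\E\|\delta(t)\|^2\leq e^{-2\rho t}\|\delta(0)\|^2,\quad t\geq0,\label{ms}\\
\limsup_{t\to\infty}\frac{\log\|\delta(t)\|}{t}\leq-\rho\quad\text{a.s.}\label{as}
\end{gather}
In addition, for every $a>0$,
\begin{equation}\label{tail}
\PP\Big\{\sup_{t\geq0}e^{2\rho t}\|\delta(t)\|^2>a\Big\}\leq\frac{\|\delta(0)\|^2}{a}.
\end{equation}
\end{theorem}

The proof is in the Appendix.

\begin{remark}\label{compare}
{\rm The rates (\ref{ms}) and (\ref{as}) are those of \cite{LWZ}. For the steady-state error, the proof in \cite{LWZ} arrives at the bound
\begin{equation}\label{old}
\frac{\|K\|^2\bar\sigma^2\lambda_N\|\delta(0)\|^2}{N^2\lambda_{\min}(\Psi^f_{\LL}(K))}
=\frac{\lambda_N}{\lambda_2}\cdot\frac{\beta}{N^2\gamma}\|\delta(0)\|^2 .
\end{equation}
Thus (\ref{err}) improves it by the factor $\lambda_N/\lambda_2\geq1$, which is of order $N^2$ for a path. This factor appears when the noise power $Q$ and the dissipation $R$ are each compared with $V$. We compare them with each other.}
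\end{remark}

The small consensus gain theorem \cite[Theorem III.2]{LWZ} is a special case.

\begin{corollary}\label{smallgain}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\GG$ be connected. If $K=kI_n$ with $k>0$ and $k\bar\sigma^2<N/(N-1)$, then all conclusions of Theorem \ref{main} hold.
\end{corollary}

\textbf{Proof}: Here $\gamma=k\big(1-\frac{N-1}{N}k\bar\sigma^2\big)>0$. \qed

\section{LINEAR NOISE INTENSITIES}

The same computation gives the m.s. results of \cite{LWZ} for linear intensities, and shows that (\ref{err}) is sharp. If all $f_{ji}$ are linear, then $R$ and $Q$ are quadratic forms in $\delta$. Let $\psi_-$ and $\psi_+$ be the minimum and maximum of $R$ on $\{V=1\}$, and let $\varphi_+$ be the maximum of $\frac{N-1}{N}Q$ on that set.

\begin{theorem}\label{linear}
Let Assumption \ref{A2} hold and let every $f_{ji}$ be linear. Then
\[
e^{-\psi_+t}\|\delta(0)\|^2\leq\E\|\delta(t)\|^2\leq e^{-\psi_-t}\|\delta(0)\|^2 .
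\]
If $\psi_->0$, then the network reaches asymptotically unbiased m.s. and a.s. average-consensus, and
\[
\E\|x^*-m(0)\|^2\leq\frac{\varphi_+}{N(N-1)\psi_-}\|\delta(0)\|^2 .
\]
\end{theorem}

This is \cite[Theorem IV.1]{LWZ}. The matrices $\Psi_K$ and $\Phi_K$ used there represent $R$ and $\frac{N-1}{N}Q$ in an orthonormal basis of the subspace $\sum_i\delta_i=0$.

\begin{theorem}\label{scalar}
Let Assumption \ref{A2} hold, $K=kI_n$, and $f_{ji}(z)=\sigma_{ji}z$ with $0<\underline\sigma\leq\sigma_{ji}\leq\bar\sigma$.

(i) If the network reaches asymptotically unbiased m.s. average-consensus, then $\GG$ is connected and $0<k\underline\sigma^2<N/(N-1)$.

(ii) If $\GG$ is connected and $0<k\bar\sigma^2<N/(N-1)$, then it reaches such a consensus, and
\[
c(\underline\sigma)\|\delta(0)\|^2\leq\E\|x^*-m(0)\|^2\leq c(\bar\sigma)\|\delta(0)\|^2,
\]
where $c(\sigma)=k\sigma^2/[N(N-(N-1)k\sigma^2)]$.
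\end{theorem}

\begin{corollary}\label{exact}
Let Assumption \ref{A2} hold, $K=kI_n$, and $f_{ji}(z)=\sigma z$ with $\sigma>0$. Asymptotically unbiased m.s. average-consensus is reached if and only if $\GG$ is connected and $0<k\sigma^2<N/(N-1)$. In that case (\ref{err}) is an equality with $\bar\sigma=\sigma$:
\begin{equation}\label{equal}
\E\|x^*-m(0)\|^2=\frac{k\sigma^2\,\|\delta(0)\|^2}{N\big(N-(N-1)k\sigma^2\big)} .
\end{equation}
\end{corollary}

\textbf{Proof}: Take $\underline\sigma=\bar\sigma=\sigma$ in Theorem \ref{scalar}. \qed

\begin{remark}
{\rm The gain conditions in these two results are those of \cite[Theorem IV.2 and Corollary IV.1]{LWZ}, where an exact error formula is given for two agents. By (\ref{equal}), in the homogeneous model all connected graphs on $N$ nodes have the same steady-state error. Changing the topology can speed up convergence, but cannot reduce this error.}
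\end{remark}

\begin{remark}\label{half}
{\rm The bound displayed in the statement of \cite[Theorem III.1]{LWZ} is one half of (\ref{old}), that is, $\lambda_N/(2\lambda_2)$ times the right side of (\ref{err}). If $\lambda_N\geq2\lambda_2$, it follows from Theorem \ref{main}. On every connected graph with $\lambda_N<2\lambda_2$, including every complete graph, it is contradicted by (\ref{equal}) whenever $\delta(0)\neq0$.

For example, take $N=2$, $n=1$, $k=\sigma=1$ and $x_1(0)=-x_2(0)=1$. The displayed bound is $1/2$, whereas the error is $1$, as the two-agent formula of \cite{LWZ} also shows. The extra factor thus appears to be a misprint.}
\end{remark}

\section{CONCLUDING REMARKS}

We have derived the main theorem of \cite{LWZ}, with a corrected and sharp error constant, from one local martingale identity and two pointwise inequalities. The same drift formula gives the necessary and sufficient gain condition for homogeneous linear noises. We have not treated the further results of \cite{LWZ} on a.s. consensus beyond the m.s. range of gains, or on links that share one noise in both directions. It would be interesting to know what replaces (\ref{equal}) on unbalanced digraphs and in the presence of delays.

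\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the It\^o isometry and the convergence of $L^2$-bounded martingales in the following form (\cite[Chapters II and IV]{RY}). Suppose that the $h_{ji}$ are progressively measurable and $H=\E\int_0^\infty\esum\|h_{ji}\|^2dt<\infty$. Then $\esum\int_0^th_{ji}\,dw_{ji}$ converges a.s. and in m.s. to a vector $\xi$ with $\E\xi=0$ and $\E\|\xi\|^2=H$.

The following lemma is classical. Its second part is Ville's inequality.

\begin{lemma}\label{ville}
Let $Z$ be a nonnegative continuous local martingale with deterministic $Z(0)$. Then $\E Z(t)\leq Z(0)$ for $t\geq0$, and $\PP\{\sup_tZ(t)>a\}\leq Z(0)/a$ for $a>0$.
\end{lemma}

\textbf{Proof}: We may assume $a>Z(0)$. Let $\tau$ be the first time $Z$ reaches $a$. The process stopped at $\tau$ is bounded, hence a martingale, so
\[
a\,\PP\{\tau\leq t\}\leq\E Z(\min\{t,\tau\})=Z(0).
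\]
Letting $t\to\infty$ gives the second claim. Letting $a\to\infty$ in the equality gives the first, by Fatou's lemma. \qed

\medskip
\textbf{Proof of Theorem \ref{main}}:

\emph{Step 1: the drift.} Since $z_{ij}=-z_{ji}$, pairing $(i,j)$ with $(j,i)$ gives $\esum Kz_{ji}=0$ and $2\esum x_i^TKz_{ji}=-\esum z_{ji}^TKz_{ji}$. The first identity yields
\begin{equation}\label{dm}
dm=\frac1N\esum g_{ji}\,dw_{ji}.
\end{equation}
By It\^o's formula, $N\|m\|^2$ has drift $Q/N$. By the second identity, $\sum_i\|x_i\|^2$ has drift $Q-\esum z_{ji}^TKz_{ji}$. As $V=\sum_i\|x_i\|^2-N\|m\|^2$, we get
\begin{equation}\label{dV}
dV=-R\,dt+dM,\qquad dM=2\esum\delta_i^Tg_{ji}\,dw_{ji}.
\end{equation}

\emph{Step 2: two inequalities.} Assumption \ref{A1} gives $Q\leq\beta S$, and hence $R\geq\gamma S$. Also $S=2\delta^T(\LL\otimes I_n)\delta\geq2\lambda_2V$, because $\sum_i\delta_i=0$. Therefore
\begin{equation}\label{two}
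R\geq2\rho V,\qquad Q\leq(\beta/\gamma)R .
\end{equation}

\emph{Step 3: the local martingale.} By (\ref{dV}) and the product rule,
\begin{align*}
Z_r(t)&:=e^{rt}V(t)+\int_0^te^{rs}(R-rV)\,ds\\
&\phantom{:}=V(0)+\int_0^te^{rs}\,dM .
\end{align*}
For $r\leq2\rho$, both terms in the first line are nonnegative by (\ref{two}), so Lemma \ref{ville} applies to $Z_r$.

Take $r=2\rho$. Since $e^{2\rho t}V(t)\leq Z_{2\rho}(t)$, the lemma gives (\ref{ms}) and (\ref{tail}). By (\ref{tail}), $\sup_te^{2\rho t}V(t)$ is a.s. finite, which gives (\ref{as}).

Take $r=0$. The lemma gives $\E\int_0^tR\,ds\leq V(0)$ for all $t$, so $\E\int_0^\infty Q\,ds\leq(\beta/\gamma)V(0)$ by (\ref{two}). Hence, by (\ref{dm}), $m(t)$ converges a.s. and in m.s. to a vector $x^*$ with $\E x^*=m(0)$ and
\begin{equation}\label{iso}
\E\|x^*-m(0)\|^2=\frac1{N^2}\,\E\int_0^\infty Q\,ds\leq\frac{\beta V(0)}{N^2\gamma}.
\end{equation}
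Finally, $x_i=m+\delta_i\to x^*$ in both senses, by (\ref{ms}) and (\ref{as}). \qed

\medskip
\textbf{Proof of Theorem \ref{linear}}: Step 1 above uses no condition on $K$ and does not use connectivity. Equation (\ref{sde}) is now linear, so its solution is unique and has fourth moments bounded on bounded intervals (\cite[Chapter 2]{Mao}). Thus $M$ is a martingale, and
\begin{equation}\label{balance}
v(t):=\E V(t)=V(0)-\int_0^t\E R(s)\,ds .
\end{equation}
Since $\psi_-V\leq R\leq\psi_+V$, the function $e^{\psi_-t}v(t)$ is nonincreasing and $e^{\psi_+t}v(t)$ is nondecreasing. This proves the first claim.

If $\psi_->0$, then (\ref{two}) holds with $2\rho$ replaced by $\psi_-$ and $\beta/\gamma$ replaced by $N\varphi_+/[(N-1)\psi_-]$. Step 3 with these constants proves the rest. \qed

\medskip
\textbf{Proof of Theorem \ref{scalar}}: Put $\gamma_0=k-\frac{N-1}{N}k^2\underline\sigma^2$. Then
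\begin{equation}\label{reverse}
Q\geq k^2\underline\sigma^2S,\qquad R=kS-\frac{N-1}{N}Q\leq\gamma_0S .
\end{equation}

(i) Consensus in m.s. forces $v(t)\to0$, because $V\leq\sum_i\|x_i-x^*\|^2$. If $\GG$ is disconnected, a state that is constant on each component, but not on all of $\GG$, is an equilibrium with $V>0$. If $\gamma_0\leq0$, then (\ref{balance}) and (\ref{reverse}) give $v(t)\geq V(0)$ for every initial state. So $\GG$ is connected and $\gamma_0>0$, which is the claim.

(ii) Corollary \ref{smallgain} gives consensus and the upper bound. Since $R\geq0$ and $v(t)\to0$, (\ref{balance}) yields $\E\int_0^\infty R\,ds=V(0)$. Here $\gamma_0>0$, so (\ref{reverse}) gives $Q\geq(k^2\underline\sigma^2/\gamma_0)R$. By the equality in (\ref{iso}),
\[
\E\|x^*-m(0)\|^2\geq\frac{k^2\underline\sigma^2}{N^2\gamma_0}V(0)=c(\underline\sigma)\|\delta(0)\|^2 ,
\]
which is the lower bound. \qed

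\end{document}
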